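# Privacy Amplification by Averaging for Noisy SGD with Hölder Smooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy stochastic gradient descent (SGD) for convex losses usually returns the average of its iterates, but its privacy is proved as though every iterate were published. We ask how much noise the average really needs. Consider convex Lipschitz losses on $\mathbb R^d$ with $\alpha$-Hölder gradients, and $n$ steps of size $n^{-1/2}$, each using one of $n$ examples drawn at random. We prove that the least noise variance giving $(1,n^{-2})$-differential privacy is
$$n^{-\theta(\alpha)},\qquad \theta(\alpha)=\min\Big\{\frac{\alpha}{1-\alpha},\frac{1+3\alpha}{5+\alpha}\Big\},$$
up to logarithmic factors in $n$ and $d$. The exponent has a phase transition at $\alpha=1/4$ and equals $2/3$ for smooth losses. In contrast, the last iterate needs nearly constant variance in polynomial dimension. The average is therefore polynomially more private than the last iterate. For longer runs, we determine when the usual noise formula for subsampled SGD remains valid below the constant noise level that its proof requires.

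## 1 Introduction

Noisy SGD is the most common way to train a model under differential privacy (DP). Each step draws data at random, evaluates a gradient and adds Gaussian noise. For convex losses the algorithm normally returns the average of its iterates. The standard privacy proof [1] pays for the release of all of them. Let $\sigma$ be the noise multiplier, that is, the standard deviation of a noise coordinate divided by the gradient bound. With one example per step, that proof needs $\sigma$ to be nearly constant, however large the dataset is.

This restriction matters in the work of Wang, Lei, Ying and Zhang [19]. They study averaged noisy SGD with one example per step and $\alpha$-Hölder smooth losses, run for as few as $T\asymp n$ steps. Their privacy result (Theorem 11) requires $\sigma^2\ge 2.68$. The proof of their utility result (Theorem 12, through Lemma 26) takes $\sigma^2$ to be of order $T\log(1/\delta)/(n\epsilon)^2$, which we call the *nominal* level. For $T=n$ and constant $\epsilon$, these two levels differ by a factor of about $n$. Since only the average is released, either might be closer to the truth. How much noise does the average need, and how does the answer depend on $\alpha$?

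Earlier work on hidden iterates does not settle this. Amplification by iteration [11] protects an example by the noise added after its use. It has been developed for the last iterate with smooth losses [2] and with Hölder smooth losses [6, 7]. Under random sampling, however, any given example is used in the final step with probability $1/n\gg\delta$. The closest result on averaging is negative: Feldman, Koren and Talwar [10] showed that the average can reveal an early example that the last iterate hides.

Our main contribution is a privacy bound for the average on an unbounded domain, with a matching lower bound when $T=n$ and $\epsilon=1$. It needs no strong convexity and no change to the sampling or the noise, and it depends on the dimension only logarithmically. To our knowledge, it is the first guarantee for this algorithm and these losses with a polynomially small noise multiplier and $\delta\ll1/n$. We also show that the last iterate has no such guarantee. Table 1 collects the results.

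The key idea is to hide an example in two stages. Nearby noise first absorbs its effect on the position of the iterate. This leaves a discrepancy in the sum of the iterates, which we hide in the fluctuations of the rest of the path. These fluctuations may come *before* the example is used, so the discrepancy can depend on them. We handle this dependence with a Fourier argument that removes half of the remaining dimensions at a time.

| Reference | Released | Smoothness | Dimension | Variance $\sigma^2$ |
|---|---|---|---|---|
| [1, 19] | all iterates | any | any | $\tilde O(1)$ |
| Theorem 6 | last iterate | $0<\alpha\le1$ | $1$ | $\tilde\Omega(n^{-\alpha/2})$ |
| Theorem 6 | last iterate | $0<\alpha\le1$ | large polynomial | $\tilde\Omega(1)$ |
| Corollary 5 | average | $0<\alpha\le1/4$ | at most polynomial | $\tilde\Theta(n^{-\alpha/(1-\alpha)})$ |
| Corollary 5 | average | $1/4\le\alpha\le1$ | at most polynomial | $\tilde\Theta(n^{-(1+3\alpha)/(5+\alpha)})$ |

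*Table 1: Noise needed for $(1,n^{-2})$-DP with $T=n$, step size $n^{-1/2}$, and unit Lipschitz and Hölder constants.*

**Organization of the Paper.** Section 2 sets up the problem and states the results. Section 3 proves them, and Section 4 concludes.

## 2 Problem Formulation and Main Results

### 2.1 Preliminaries

Let $S=(z_1,\dots,z_n)$ be the dataset. Each loss $\ell(\cdot,z)$ is convex on $\mathbb R^d$ and has a Borel subgradient selection satisfying
$$\|\partial\ell(w,z)\|\le G,\qquad \|\partial\ell(w,z)-\partial\ell(w',z)\|\le L\|w-w'\|^\alpha, \tag{1}$$
where $\alpha\in[0,1]$ and norms are Euclidean. With bounded features, examples include the logistic loss, the Huber loss, and $q$-norm hinge losses with $q\in[1,2]$ continued linearly beyond a fixed margin. We study Algorithm 2 of [19] without its projection.

> **Algorithm 1: Averaged noisy SGD**
>
> 1. Set $w_0=0$.
> 2. For $t=1,\dots,T$, independently draw $i_t\sim\mathrm{Unif}([n])$ and $b_t\sim\mathcal N(0,\sigma^2G^2I_d)$, and set $w_t=w_{t-1}-\eta(\partial\ell(w_{t-1},z_{i_t})+b_t)$.
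> 3. Return $\bar w=\frac1{T+1}\sum_{t=0}^Tw_t$.

**Definition 1.** For random variables or their laws, write $U\approx_{\epsilon,\delta}V$ if $\mathbb P(U\in E)\le e^\epsilon\mathbb P(V\in E)+\delta$ for every event $E$, and likewise with $U$ and $V$ exchanged. An algorithm is $(\epsilon,\delta)$-DP if its outputs on any two datasets differing in one entry satisfy this relation.

**Definition 2.** Let $\sigma_{\rm avg}$ be the infimum of those $\sigma$ for which Algorithm 1 is $(\epsilon,\delta)$-DP for every convex loss satisfying (1). Define $\sigma_{\rm last}$ in the same way for the output $w_T$.

The results depend on three parameters:
$$\kappa=L\eta^\alpha G^{\alpha-1},\qquad \chi=\kappa^{1/(1-\alpha)},\qquad \nu=\frac{T}{n^2\epsilon^2}, \tag{2}$$
with $\chi=0$ when $\alpha=1$. We assume throughout that $0<\kappa\le1$, $2\le n\le T$, $0<\epsilon\le1$ and $0<\delta\le1/2$. A tilde in asymptotic notation hides powers of $\log n$.

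In the variables $X_t=w_t/(\eta G)$, the iteration becomes
$$X_t=\Psi_{f_t}(X_{t-1})+\xi_t,\qquad \Psi_f(x)=x-\partial f(x),\qquad \xi_t\sim\mathcal N(0,\sigma^2I_d). \tag{3}$$
Each $f_t$ lies in the class $\mathcal F$ of convex functions satisfying (1) with $(G,L)$ replaced by $(1,\kappa)$. Releasing $\bar w$ is equivalent to releasing $\sum_{t=1}^TX_t$.

We use the following standard facts.

**Lemma 1** ([9, 16]).

(a) The relation $\approx_{\epsilon,\delta}$ is preserved by post-processing. If it holds for the conditional laws of $U,V$ given a $\sigma$-field, outside an event of probability $\gamma$, then $U\approx_{\epsilon,\delta+\gamma}V$.

(b) A chain of $m$ relations $\approx_{\epsilon,\delta}$ gives $\approx_{m\epsilon,\,me^{m\epsilon}\delta}$ between its ends.

(c) If $P\approx_{1,\delta}Q$ and $\pi\le1/2$, then $(1-\pi)P+\pi Q\approx_{2\pi,\delta}P$.

(d) Suppose that at each of $m$ stages, the conditional laws of two processes given the same past satisfy $\approx_{\epsilon_0,\delta_0}$, where $\epsilon_0\le1$. Then their joint laws satisfy $\approx_{\epsilon',(m+1)\delta_0}$ with $\epsilon'=\epsilon_0\sqrt{2m\log(1/\delta_0)}+2m\epsilon_0^2$.

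(e) Let $\xi_t$ be independent $\mathcal N(0,\sigma^2I_d)$ vectors, and let $a_t$ be a function of $\xi_1,\dots,\xi_{t-1}$. Suppose $\|a_t\|\le A_t$ for constants with $\sum_tA_t^2\le\sigma^2/(8\Lambda)$, where $\Lambda\ge1$. Then $(\xi_t+a_t)_t\approx_{1,e^{-\Lambda}}(\xi_t)_t$.

Part (e) is Rényi composition for Gaussians. It applies because $a_t$ can also be computed from the earlier values of $\xi+a$.

**Lemma 2** ([13]; [19, Lemma 21]). For $f\in\mathcal F$, we have $\|\Psi_f(x)-\Psi_f(y)\|^2\le\|x-y\|^2+\chi^2$.

In particular, for $a,j\ge0$,
$$\|x-y\|\le a+\chi\sqrt j\quad\Longrightarrow\quad\|\Psi_f(x)-\Psi_f(y)\|\le a+\chi\sqrt{j+1}. \tag{4}$$
Hence two runs of (3) with the same start and noise, whose losses differ in $M$ of the first $t$ steps, satisfy
$$\|X_t-X_t'\|\le2M+\chi\sqrt t. \tag{5}$$

### 2.2 Main Results

#### 2.2.1 Privacy of the Averaged Iterate

**Theorem 3** (Privacy guarantee). Let $\Lambda=\log(100dT/\delta)$. There is an absolute constant $C$ such that Algorithm 1 is $(\epsilon,\delta)$-DP whenever $\sigma\le1$ and
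$$\sigma^2\ge C\Lambda^7\max\Big\{\nu,\ \chi^2,\ (\kappa^4\nu^{1+\alpha})^{\frac1{5+\alpha}}\Big\}. \tag{6}$$

We restrict to $\sigma\le1$ because the standard analysis handles large noise. We have not optimized the power of $\Lambda$.

**Theorem 4** (Necessary noise). Let $n$ be sufficiently large, $\delta\le n^{-2}$ and $\nu\le1$. There is $c>0$, depending only on $\alpha$, such that for every $d\ge1$,
$$\sigma_{\rm avg}^2\ge\frac c{\log n}\max\Big\{\nu,\ \chi^2,\ (\kappa^2\nu^{1+\alpha})^{\frac1{3+\alpha}},\ (\kappa^4T^{-1-\alpha})^{\frac1{5+\alpha}}\Big\}.$$

**Corollary 5.** Let $d\le n^{O(1)}$ and $\delta=n^{-2}$.

(a) If $T=n$, $\epsilon=1$ and $\kappa\le n^{-\Omega(1)}$, then
$$\sigma_{\rm avg}^2=\tilde\Theta\Big(\max\big\{n^{-1},\ \chi^2,\ (\kappa^4n^{-1-\alpha})^{\frac1{5+\alpha}}\big\}\Big).$$
For $G=L=1$, $\eta=n^{-1/2}$ and $\alpha>0$, this is $\tilde\Theta(n^{-\theta(\alpha)})$.

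(b) For any $T$ and $\epsilon$ with $\nu\le n^{-\Omega(1)}$, we have $\sigma_{\rm avg}^2=\tilde O(\nu)$ if and only if $\kappa=\tilde O(\nu)$.

Part (a) follows from Theorems 3 and 4 because $\nu=1/T$ there. For (b), use $\chi^2\le\kappa$ in Theorem 3, and note that the third term in Theorem 4 equals $\nu(\kappa/\nu)^{2/(3+\alpha)}$.

**Remark 1.** In the setting of Table 1, the true noise level lies strictly between the two levels that appear in [19]. The transition at $\alpha=1/4$ separates two ways of leaking. Below it, one example can move SGD from a stable fixed point to a stable cycle of period two. Above it, one example can delay the arrival of SGD at a sharp minimum, and the average records the delay. Both occur in dimension one.

#### 2.2.2 Comparison with the Last Iterate

**Theorem 6** (Last iterate). Let $\alpha>0$, let $T=n$ be sufficiently large, and let $\epsilon=1$ and $\delta\le n^{-2}$. There is an absolute constant $c>0$ such that:

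(a) $\sigma_{\rm last}^2\ge c\kappa/\log n$ for every $d\ge1$;

(b) $\sigma_{\rm last}^2\ge c/\log n$ whenever $d\ge n^4(2/\kappa)^{1+2/\alpha}$.

**Remark 2.** This reverses the comparison in [10], which concerns an example used early in the run. Here DP must also protect an example used at the end. It was known that the last iterate can leak more than linear losses predict [18], and as much as the whole path for non-convex losses [3]. The example for (b) has a single nonzero loss, which is convex and has an arbitrarily small smoothness constant.

#### 2.2.3 Utility Guarantees

Let $\mathcal R(w)=\mathbb E_z\ell(w,z)$ be the population risk, and suppose that the examples are i.i.d.

**Theorem 7** (Utility guarantee). Fix $\alpha>0$. Let $G=L=\epsilon=1$, $\delta=n^{-2}$, $d\le n^2$ and $\|w^*\|\le1$, and take equality in (6). For large $n$, Algorithm 1 is $(\epsilon,\delta)$-DP in both of the following settings.

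(a) If $\alpha\ge1/2$, $T=n$ and $\eta=n^{-1/2}$, then $\mathbb E\mathcal R(\bar w)-\mathcal R(w^*)\le\tilde O\big(n^{-1/2}(1+dn^{-\theta(\alpha)})\big)$.

(b) Put $\mathcal E=n^{-1/2}+\sqrt d/n$. If $T=\lceil n^{\frac{4+\alpha}{2+2\alpha}}\rceil$ and $\eta=1/(T\mathcal E)$, then $\mathbb E\mathcal R(\bar w)-\mathcal R(w^*)\le\tilde O(\mathcal E)$.

**Remark 3.** The rate $\mathcal E$ is the optimal one for private convex learning over the unit ball [5]. For smooth losses, Algorithm 1 reaches it with $n$ gradients when $d\le n^{2/3}$, and with $n^{5/4}$ gradients in general. The composition analysis with one example per step in [4] uses $n^2$ gradients. Other algorithms reach this rate for smooth losses in linear time [10], so Theorem 7 improves what is known about plain noisy SGD rather than the best complexity over all algorithms.

## 3 Proofs of Main Results

We work with the normalized iteration (3). We first record some tail bounds.

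**Lemma 8.**

(a) Let $K$ be binomial with mean $\mu$. Then $\mathbb P(K\ge r)\le2^{-r}$ for $r\ge6\mu$ (Chernoff). If $\mu\ge1/2$, then $\mathbb P(K\ge\mu/2)\ge1/12$ (Paley–Zygmund).

(b) For independent nonnegative $U_l$ and $t>0$, we have $\mathbb P\big(\sum_l(U_l-\mathbb EU_l)\le-t\big)\le\exp\big(-t^2/(2\sum_l\mathbb EU_l^2)\big)$ [14].

The next lemma combines the classical extraction of a Bernoulli component, as in Mineka's coupling [15], with the binomial mechanism [8]. It is proved in the Appendix.

**Lemma 9.** Let $A_1,\dots,A_J$ be independent random vectors with densities, and suppose $\mathrm{TV}(A_b,A_b+u)\le1/2$ for every $b$. There is an absolute $c>0$ such that $\sum_bA_b\approx_{\epsilon,\delta}\sum_bA_b+ju$ for every integer $1\le j\le c\epsilon\sqrt{J/\log(4/\delta)}$.

### 3.1 Proofs on Privacy of the Averaged Iterate

For a density $p$ on $\mathbb R^d$, let
$$\psi_p(u)=1-\int\sqrt{p(x)p(x+u)}\,dx$$
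be the squared Hellinger distance between $p$ and its translate. Their total variation distance is at most $\sqrt{2\psi_p(u)}$.

The following lemma is our main tool. Its hypothesis concerns one fixed translation at a time. Its conclusion allows a translation $V$ chosen after all the conditional densities have been seen.

**Lemma 10.** Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_N\subseteq\mathcal G$ be $\sigma$-fields. Given $\mathcal G$, let $A_1,\dots,A_N\in\mathbb R^d$ be independent with densities $p_1,\dots,p_N$, where $p_b$ is $\mathcal G_b$-measurable. Suppose that
$$\mathbb E[\psi_{p_b}(u)\mid\mathcal G_{b-1}]\le10^{-3}\quad\text{for every $b$ and every fixed $u$ with }\|u\|\le\rho.$$
Put $\lambda=\log(2d/\delta)$, and let $j$ be an integer with $1\le j\le c\epsilon\sqrt N/\lambda^2$, where $c$ is a small absolute constant. Then, for all $\mathcal G$-measurable $U,V$ with $\|V\|\le j\rho$,
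$$U+\sum_bA_b\ \approx_{\epsilon,\delta}\ U+\sum_bA_b+V.$$

*Proof.* Rescale so that $\rho=1$. By Plancherel's theorem,
$$\psi_{p_b}(u)=\int(1-\cos\langle\omega,u\rangle)\,\mu_b(d\omega),$$
where $\mu_b$ is the probability measure with density $|\widehat{\sqrt{p_b}}|^2$. Since $1-\cos mx\le m^2(1-\cos x)$ for integers $m$, we have $\mathbb E[\psi_{p_b}(u)\mid\mathcal G_{b-1}]\le10^{-3}(1+\|u\|)^2$ for every $u$.

Form $H=\lceil8\lambda\rceil$ consecutive groups of $J=\lfloor N/H\rfloor$ indices. The condition on $j$ ensures $N\ge H$. We construct subspaces $\mathbb R^d=E_0\supseteq E_1\supseteq\cdots$, where $E_h$ is $\mathcal G_{hJ}$-measurable.

Suppose $E_{h-1}$ has dimension $m\ge1$ and orthogonal projector $P$. Let $\bar\mu$ be the average of $\mu_b$ over group $h$, and put
$$Z_h=\int\min\{1,\|P\omega\|^2/m\}\,\bar\mu(d\omega).$$
For an auxiliary vector $u\sim\mathcal N(0,P/m)$, we have $\mathbb E(1+\|u\|)^2\le4$ and
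$$\mathbb E_u(1-\cos\langle\omega,u\rangle)=1-e^{-\|P\omega\|^2/(2m)}\ge\tfrac13\min\{1,\|P\omega\|^2/m\}.$$
(This Gaussian averaging is the device used to prove the Minlos–Sazonov theorem.) Thus $\mathbb E[Z_h\mid\mathcal G_{(h-1)J}]\le0.012$. Call group $h$ *successful* if $Z_h\le0.024$. This has conditional probability at least $1/2$.

For a successful group, put
$$\Omega=\{\omega:\|P\omega\|^2\le m\},\qquad Q=\int_\Omega(P\omega)(P\omega)^\top\bar\mu(d\omega),$$
so that $Z_h=\bar\mu(\Omega^c)+\operatorname{tr}Q/m$. Let $F_h$ be spanned by the eigenvectors of $Q$ in $E_{h-1}$ with eigenvalues at most $2\operatorname{tr}Q/m$. Then $\dim F_h\ge m/2$. For *every* $u\in F_h$ with $\|u\|\le1$,
$$\frac1J\sum_{b\in\text{group }h}\psi_{p_b}(u)\le2\bar\mu(\Omega^c)+\tfrac12u^\top Qu\le2Z_h\le\frac1{16}.$$
For each such $u$, at least $J/2$ members of the group therefore have $\psi_{p_b}(u)\le1/8$. For them, translation by $u$ has total variation distance at most $1/2$.

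Set $F_h=\{0\}$ if the group is unsuccessful or if $E_{h-1}=\{0\}$. Let $E_h$ be the orthogonal complement of $F_h$ in $E_{h-1}$. Each success at least halves the dimension, and $H/4\ge\log_2(2d)$. Comparison with a $\mathrm{Bin}(H,1/2)$ variable gives
$$\mathbb P(E_H\ne\{0\})\le e^{-H/8}\le\delta/2.$$

Now condition on $\mathcal G$ and suppose $E_H=\{0\}$. Decompose $V=\sum_hV_h$ orthogonally, with $V_h\in F_h$. Apply Lemma 9 with $u=V_h/j$ and parameters $(\epsilon/H,\delta/(6H))$ to the at least $J/2$ suitable members of group $h$. The bound on $j$ permits this when $c$ is small. The other summands are independent of these, so we may add $V_1,\dots,V_H$ to the total one at a time. Lemma 1(b) gives the conditional relation $\approx_{\epsilon,\delta/2}$, and Lemma 1(a) finishes the proof. ∎

Short pieces of the SGD path satisfy the hypothesis of Lemma 10. Define
$$\tau_0=\big((\sigma/100)^{1-\alpha}/\kappa\big)^{2/(1+\alpha)}.$$

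**Lemma 11.** Consider (3) with fixed $f_t\in\mathcal F$, and let $1\le\tau\le\tau_0$ be an integer. Let $p$ be the conditional density of $A=\sum_{i=1}^{2\tau-1}X_{r+i}$ given $X_r$ and $X_{r+2\tau}$. If $\|u\|\le\sigma\tau^{3/2}/100$, then $\mathbb E[\psi_p(u)\mid X_r]\le10^{-3}$.

*Proof.* Fix $X_r$. Put $h_i=\min\{i,2\tau-i\}/\tau^2$, so that $h_0=h_{2\tau}=0$ and $\sum_ih_i=1$. The path $\tilde X_{r+i}=X_{r+i}+h_iu$ obeys (3) with the additional drift
$$a_i=(h_i-h_{i-1})u+\partial f_{r+i}(\tilde X_{r+i-1})-\partial f_{r+i}(X_{r+i-1}).$$
Hölder continuity and $\tau\le\tau_0$ give
$$\|a_i\|\le\frac{\sigma}{100\sqrt\tau}+\kappa\Big(\frac{\sigma\sqrt\tau}{100}\Big)^\alpha\le\frac{\sigma}{50\sqrt\tau}.$$
By the chain rule, the KL divergence between the two path laws is at most $\sum_i\mathbb E\|a_i\|^2/(2\sigma^2)\le1/2500$. By data processing, this also bounds the squared Hellinger distance between the laws of $(A+u,X_{r+2\tau})$ and $(A,X_{r+2\tau})$. That distance is $\mathbb E[\psi_p(u)\mid X_r]$. ∎

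**Proof of Theorem 3.** Let $k=\lceil300\Lambda^3/\sigma^2\rceil\le600\Lambda^3/\sigma^2$. For large $C$, condition (6) and $\nu\ge1/n$ imply
$$k\nu\le\frac{600}{C\Lambda^4},\qquad k\le\frac n{48\Lambda},\qquad k\chi^2\le1,\qquad\tau_0\ge1. \tag{7}$$

*Step 1: Reduction.* Suppose $S$ and $S'$ differ at index $i$. Generate the indices as follows. Mark each time independently with probability $1/n$. Use index $i$ at marked times, and otherwise use an independent uniform index $j_t\in[n]\setminus\{i\}$. Condition on all the $j_t$. Divide $\{1,\dots,T\}$ into epochs of length $k$, the last possibly shorter.

We will prove the following claim. Fix $f_1,\dots,f_T,f^*\in\mathcal F$ and a parity, and place marks only in epochs of that parity. Let $X$ use $f^*$ at marked times and $f_t$ at other times, and let $X^0$ always use $f_t$. Then
$$\sum_{t\le T}X_t\ \text{ and }\ \sum_{t\le T}X_t^0\ \text{ are joined by three relations }\approx_{\epsilon/12,\,\delta/36}. \tag{8}$$

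To deduce the theorem, condition on the marks in odd epochs, absorb them into the $f_t$, and use (8) to remove the marks in even epochs. Then remove the marks in odd epochs. The resulting process never uses index $i$, so it is the same for $S$ and $S'$. The two outputs are thus joined by twelve relations, and Lemma 1(b) applies.

The first relation in (8) erases all marks from every epoch that has more than $\Lambda$ of them. An epoch has this many with probability at most $(k/n)^\Lambda\le e^{-\Lambda}$. The process therefore changes with probability at most $Te^{-\Lambda}\le\delta/36$. From now on $X$ uses the remaining marks, which are still independent across epochs.

*Step 2: Absorbing the marks into the noise.* A *window* consists of an epoch of the chosen parity and the following epoch. Extend the processes past $T$ with zero losses and no marks, so that every window has $2k$ steps. We construct
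$$Y_t=\Psi_{f_t}(Y_{t-1})+\xi_t+a_t,\qquad Y_0=0,$$
using the same noise as $X$, so that $Y=X$ at both ends of every window. This step is a pathwise form of the shift argument of [11], in the version for Hölder smooth losses given in [6].

Outside marked windows, take $a_t=0$, so that $Y_t=X_t$. Consider a window with $M$ marks, where $1\le M\le\Lambda$. In its first half take $a_t=0$. By (5) and (7), the distance between $X$ and $Y$ stays at most $3M$.

In the second half, both processes use $f_t$. Choose the shortest $a_t$ that keeps their distance at most $3Mj/k+\chi\sqrt j$ when $j$ steps remain. This choice depends only on the marks and on $X_{t-1},Y_{t-1}$. By (4), passing from $j$ to $j-1$ requires
$$\|a_t\|\le\frac{3M}k+\chi\big(\sqrt{j+1}-\sqrt{j-1}\big)\le\frac{3\Lambda}k+\frac{2\chi}{\sqrt j}.$$
Since $\chi^2\le1/k$ and $1+\log k\le\Lambda$, the squares of these bounds sum to at most
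$$\frac{18\Lambda^2}k+8\chi^2(1+\log k)\le\frac{26\Lambda^2}k\le\frac{\sigma^2}{8\Lambda}. \tag{9}$$
The distance is at most $4M$ throughout the window. If there are $K$ marks in total, it follows that
$$V:=\sum_{t\le T}(Y_t-X_t)\quad\text{satisfies}\quad\|V\|\le8kK. \tag{10}$$
Given the marks, the noise can be recovered from $X$. Hence $V$ is a function of the values of $X$ on the marked windows, including their endpoints.

*Step 3: Comparing $Y$ with $X^0$.* Here we do not condition on the marks. The path $Y$ is the same function of $\zeta=\xi+a$ as $X^0$ is of $\xi$, so it suffices to compare $\zeta$ with $\xi$.

The values of $\zeta$ before a window determine the common starting point of $X$ and $Y$. The marks and noise inside the window are fresh. The conditional law of $\zeta$ on the window is therefore $(1-\pi)P+\pi Q$, where $P$ is the law of the Gaussian noise and $\pi\le k/n$ is the probability that the window is marked. By (9) and Lemma 1(e) and (a), we have $Q\approx_{1,e^{-\Lambda}}P$.

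There are at most $T/k$ windows, and $\zeta=\xi$ outside them. Lemma 1(c) and (d) show that $\zeta$ and $\xi$ are close with parameters
$$\epsilon\sqrt{8k\nu\Lambda}+8k\nu\epsilon^2\le\frac\epsilon{12},\qquad(T+1)e^{-\Lambda}\le\frac\delta{36}.$$
This is another of the relations in (8).

*Step 4: Comparing the sums of $X$ and $Y$.* By Lemma 8(a), $K\le2\Lambda T/n$ with probability at least $1-e^{-\Lambda}\ge1-\delta/72$. Condition on marks satisfying this bound. Then $X$ is a Markov chain of the form (3) with fixed losses.

Let $\tau=\lfloor\min\{k,\tau_0\}\rfloor$. At least $T/(4\tau)$ blocks $[2(b-1)\tau,2b\tau]$ lie in $[0,T]$. Discard those whose interior meets a marked window or one of its endpoints. Each marked window removes at most $3k/\tau$ blocks. By (7), the number retained is $N\ge T/(8\tau)$.

Let $A_b$ be the sum of $X_t$ over the interior of the $b$-th retained block. Let $\mathcal G$ be generated by all $X_t$ outside these interiors. Let $\mathcal G_b$ be generated by those among them up to the right endpoint of the $b$-th retained block, with $\mathcal G_0$ trivial.

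By the Markov property, the $A_b$ are independent given $\mathcal G$, and each conditional density depends only on the endpoints of its block. Moreover,
$$\sum_{t\le T}X_t=U+\sum_bA_b,\qquad\sum_{t\le T}Y_t=U+\sum_bA_b+V,$$
where $U$ and $V$ are $\mathcal G$-measurable. Lemma 11 verifies the hypothesis of Lemma 10 with $\rho=\sigma\tau^{3/2}/100$.

Apply Lemma 10 with parameters $(\epsilon/12,\delta/72)$, for which $\lambda\le\Lambda$. An admissible $j\ge1$ exists because $\epsilon^2N\ge1/(8k\nu)\ge C\Lambda^4/4800$. The largest one allows
$$\|V\|\le c'\epsilon\sigma\tau\sqrt T/\Lambda^2$$
for an absolute constant $c'$. By (10), it remains to check that
$$\sigma\tau/k\ge(16/c')\Lambda^3\sqrt\nu. \tag{11}$$
If $\tau=k$, this follows from $\sigma^2\ge C\Lambda^7\nu$. Otherwise $\tau\ge\tau_0/2$, and the last term of (6) gives
$$\frac{\sigma\tau}k\ge\frac{\sigma^3\tau_0}{1200\Lambda^3}\ge\frac{10^{-4}\,\sigma^{\frac{5+\alpha}{1+\alpha}}\kappa^{-\frac2{1+\alpha}}}{1200\Lambda^3}\ge\frac{10^{-4}(C\Lambda^7)^{3/2}\sqrt\nu}{1200\Lambda^3}.$$
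This proves (11) for large $C$, and gives the remaining relation in (8). ∎

### 3.2 Proofs on the Necessary Noise

Since $\nu\le1$, we have $T\le n^2$ and $\epsilon\ge n^{-1/2}$. Examples in low dimension extend to higher dimension by ignoring the other coordinates.

**Lemma 12.** Let $n$ be large and $\delta\le n^{-2}$. Suppose $S,S'$ differ in at most $\lceil1/\epsilon\rceil$ entries. If an output event has probability at most $n^{-2}$ under $S$ and at least $1/(10n)$ under $S'$, then the algorithm is not $(\epsilon,\delta)$-DP.

*Proof.* By Lemma 1(b), DP would bound the second probability by $e^2(1+2\sqrt n)n^{-2}$. ∎

In dimension one, if $\sigma\le s/(4\sqrt{\log n})$, a union bound shows that with probability at least $1-n^{-2}$,
$$\Big|\sum_{j=r+1}^t\xi_j\Big|\le s\sqrt{t-r}\qquad\text{for all }0\le r<t\le T. \tag{12}$$

For $0<v\le\min\{R,1/2\}$, let $\phi$ be the Huber loss with $\phi'(y)=v\max\{-1,\min\{1,y/R\}\}$. It belongs to $\mathcal F$ if $2vR^{-\alpha}\le\kappa$. The map $\Psi_\phi$ is nondecreasing and $1$-Lipschitz.

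**Lemma 13.** Let $y_0=D\ge0$ and $y_t=\Psi_\phi(y_{t-1})+\xi_t$. Suppose (12) holds with $s^2=vR/2$. For any integer $t_0\in[4D/v,T]$,
$$|y_t|\le R\quad(t_0\le t\le T),\qquad\Big|\sum_{t=t_0}^Ty_t\Big|\le\frac Rv\big(3R+s\sqrt T\big).$$

*Proof.* The noise accumulated over $l$ steps is at most $s\sqrt l\le lv/4+R/2$ in absolute value. Let $r<t$ be the last time with $y_r\le R/2$. Then $\Psi_\phi(y_r)\le R/2-v/2$, and each later step has downward drift at least $v/2$. Hence $y_t\le R-(t-r)v/4$. If there is no such $r$, then $y_t\le D-tv/4+R/2\le R/2$ for $t\ge t_0$. The bound $y_t\ge-R$ is symmetric, since $y_0\ge0$.

From time $t_0$ onward the iteration is therefore linear, and
$$\frac vR\sum_{t=t_0}^{T-1}y_t=y_{t_0}-y_T+\sum_{t=t_0+1}^T\xi_t.$$
The second bound follows on adding $y_T$. ∎

We will compare $y$ with a run $y'$ having the same start and noise, in which some steps use the *outlier* loss $f(y)=-y$. By induction, the gap $\Gamma_t=y_t'-y_t$ is nonnegative and satisfies
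$$\Gamma_t\ge\Gamma_{t-1}+\tfrac12\ \text{ at outlier steps},\qquad\Gamma_t\ge(\Gamma_{t-1}-2v)_+\ \text{ otherwise}. \tag{13}$$

**Proof of Theorem 4.** Let $s_1,\dots,s_4$ be the square roots of the four terms in the maximum. For each $i$, we give an example that violates DP whenever $\sigma\le s/(4\sqrt{\log n})$, where $s$ is a constant multiple of $s_i$. In each case the possible outputs under $S$ and (12) are separated from the outputs under $S'$ on an event of probability at least $1/(10n)$. Lemma 12 then applies.

*Case 1: $s_1=\sqrt\nu$.* Let all losses in $S$ be zero, and replace $\lceil1/\epsilon\rceil$ of them by outliers to obtain $S'$. By Lemma 8(a), with probability at least $1/12$,
$$\text{at least }\sqrt{\nu T}/4\text{ of the first }\lceil T/2\rceil\text{ steps use an outlier}. \tag{14}$$
Under $S$, (12) gives $|\sum_tX_t|\le sT^{3/2}$. Under $S'$, each step counted in (14) raises the sum by at least $T/2$. The outputs are separated when $s<\sqrt\nu/16$.

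*Case 2: $s_2=\chi$, with $\alpha<1$.* Let $g$ be the piecewise linear function through
$$(-8,-11),\ (-6,-9),\ (-1,-1),\ (1,1),\ (2,9),\ (4,11),$$
constant outside $[-8,4]$. Define $g_*$ by replacing the two middle points with $(0,-3)$. Both functions are nondecreasing, $8$-Lipschitz and bounded by $11$. For $a=(\kappa/22)^{1/(1-\alpha)}$, the functions $ag(x/a)$ and $ag_*(x/a)$ are therefore derivatives of members of $\mathcal F$. Let $S$ consist of the first loss, and replace one entry by the second to obtain $S'$.

Both gradient maps send $[2a,4a]$ to $-7a$ and $[-8a,-6a]$ to $3a$. The first sends $[-a,a]$ to $0$, while the second sends $0$ to $3a$.

Take $s=a/2$. Under $S$, every iterate has absolute value at most $a/2$. Under $S'$, the changed entry is drawn first with probability $1/n$. In that event the iterates alternate between $3a$ and $-7a$, with errors at most $a/2$. Their sum is below $-aT/2$ for $T\ge6$.

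*Setup for Cases 3 and 4.* Put $s=c_0s_i$ for a small absolute constant $c_0$. We may assume $s\ge\max\{s_1,s_2\}$, since otherwise the preceding cases give the required bound. In particular, $s^2\ge\nu\ge1/T$.

The number $s_i^2\ge\nu$ is a weighted geometric mean of $\kappa$ and a number at most $\nu$, so $s_i^2\le\kappa$. Define
$$R=(4s^2/\kappa)^{1/(1+\alpha)}\le2c_0,\qquad v=2s^2/R=\kappa R^\alpha/2.$$
Since $s\ge\chi$, we have $R\ge\chi$. Thus $v\le\min\{R,1/2\}$ and $\phi\in\mathcal F$. As $3R\le1\le s\sqrt T$, the sum in Lemma 13 is bounded by
$$W=R^2\sqrt T/s.$$

*Case 3: $s_3$.* Let $S$ consist of copies of $\phi$, and replace $\lceil1/\epsilon\rceil$ of them by outliers to obtain $S'$. Lemma 13 with $D=0$ gives $|\sum_ty_t|\le W$. Induction in (13) gives
$$\Gamma_t\ge\sum_{\text{outlier steps }r\le t}\big(\tfrac12-2v(t-r)\big)_+.$$
Since $1/(8v)=R/(16s^2)\le T/2$, each step counted in (14) contributes at least $1/(32v)$ to $\sum_t\Gamma_t$. Hence
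$$\sum_t\Gamma_t\ge\frac{R\sqrt{\nu T}}{256s^2}.$$
This exceeds $2W$ if $512Rs<\sqrt\nu$. The definitions give $Rs\le4c_0^2\sqrt\nu$, so a small $c_0$ suffices.

*Case 4: $s_4$.* We adapt the idea of the example in [10], in which free motion is followed by strong contraction. Here a single Huber loss produces both phases.

Put $k=\lfloor10^{-4}/s^2\rfloor$, $D=2kv$ and $t_0=8k\le T$. For small $c_0$, we have $k\ge10^{-4}/(2s^2)$ and $kv\ge10^{-4}/R\ge1$. Let $S$ consist of copies of $\phi(x+D)$, and write $y_t=X_t+D$. Replace one entry by an outlier to obtain $S'$.

Let $\bar y_t$ be the noiseless run on $S$. The error $e_t=y_t-\bar y_t$ satisfies $e_t=\vartheta_te_{t-1}+\xi_t$ with $\vartheta_t\in[0,1]$. If $e_t>0$, summing from the last time at which the error was nonpositive gives $e_t\le s\sqrt t$. The negative case is symmetric. Together with Lemma 13, this gives
$$\Big|\sum_{t=1}^Ty_t-\sum_{t=1}^{t_0-1}\bar y_t\Big|\le s(8k)^{3/2}+W\le\frac k4+W.$$
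The definitions give $R^2s\sqrt T\le16c_0^3$, so $W<k/4$ for small $c_0$. Under $S$, the sum therefore lies in a fixed interval of length less than $k$.

For $t\le k$, we also have $y_t\ge D-tv-s\sqrt t\ge0.99\ge R$. Suppose that the outlier is drawn first under $S'$, which has probability $1/n$. Then $\Gamma_1\ge1$. The gap cannot shrink up to time $k$, because $\phi'$ is constant on $[R,\infty)$. Thus $\sum_t\Gamma_t\ge k$, and the sum leaves the interval. ∎

**Remark 4.** In the setting of Table 1 with $\alpha\ge1/2$, Case 3 applies with one outlier. Under (12), $|y_t|\le R$, and $\Gamma_t$ is at most twice the number of outlier steps. That number is below $\sqrt n/4$ with probability $1-o(1)$, and then both runs stay in the unit ball in the original variables. So projecting onto that ball, as in [19], does not make the nominal noise level private.

### 3.3 Proofs on the Last Iterate

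**Proof of Theorem 6.** (a) Take $R=1/8$, $v=\kappa/16$ and $s=\sqrt\kappa/16$. Let $S$ consist of copies of $\phi$, and let $S'$ contain one outlier. Under $S$ and (12), Lemma 13 gives $|y_T|\le1/8$. Under $S'$, if the last step uses the outlier, (13) gives $y_T'\ge3/8$. Apply Lemma 12.

(b) By (a), it suffices to treat $\kappa/(4096\log n)\le\sigma^2\le c/\log n$. We build a convex function that fluctuates little under a wide Gaussian but has a large gradient. The idea comes from Nazarov's polytopes of large Gaussian perimeter [17].

Let $\bar\Phi$ be the standard normal tail. Put $p=\bar\Phi(\sqrt T)$ and $M=\lfloor c_1/p\rfloor$, where $c_1\le1/2$ is a small absolute constant. Since $\log M=O(T)$, random sign vectors give unit vectors $a_1,\dots,a_M$ in dimension $d_1=O(T^3)$ with $|\langle a_i,a_j\rangle|\le1/T$ for $i\ne j$. Let $X\sim\mathcal N(0,(T-1)I_{d_1})$ and $\xi\sim\mathcal N(0,I_{d_1})$ be independent, and put $Z=X+\xi$. Define
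$$h(x)=\max_j(\langle a_j,x\rangle-T)_+,\qquad\tilde h(x)=\mathbb Eh(x+\xi).$$
The function $\tilde h$ is convex and $1$-Lipschitz, and its gradient is $1$-Lipschitz. We claim that, for an absolute $c_2>0$,
$$\mathbb Eh(Z)^2\le1,\qquad\mathbb E\|\nabla\tilde h(X)\|^2\ge c_2. \tag{15}$$

For the first bound, $\mathbb P(\langle a_j,Z\rangle>T+y)\le pe^{-y}$ for $y\ge0$. Hence $\mathbb Eh(Z)^2\le2Mp\le1$.

For the second, write $\nabla\tilde h(x)=\sum_jq_j(x)a_j$, where $q_j(x)$ is the probability that $j$ attains a positive maximum at $x+\xi$. Then $\|\nabla\tilde h\|^2\ge\sum_jq_j^2-1/T$. The event $B_j=\{\langle a_j,X\rangle\in[T,T+1]\}$ has probability at least $e^{-2}p$ for large $T$. Independently, $\langle a_j,\xi\rangle\in(0,1]$ with probability at least $1/3$.

Given any such values of these two inner products, every other $\langle a_i,Z\rangle$ is Gaussian with mean at most $2$ and variance at most $T$. It exceeds $T$ with probability at most $\bar\Phi((T-2)/\sqrt T)=O(p)$. For small $c_1$, with probability at least $1/2$ none of them does. Thus $\mathbb E[q_j(X)\mid B_j]\ge1/6$, and $\mathbb E\sum_jq_j(X)^2\ge e^{-2}Mp/36$. This proves (15).

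Now let $m=\lceil\sigma^{-2}(2/\kappa)^{2/\alpha}\rceil$ and $b=1/(\sigma\sqrt m)\le1$. Our assumption on $d$ ensures $md_1\le d$. On $m$ blocks of $d_1$ coordinates, define
$$f(x)=\frac\sigma{\sqrt m}\sum_{l=1}^m\tilde h(x^{(l)}/\sigma).$$
Its gradient has norm at most $1$ and is $b$-Lipschitz. Since $2b^\alpha\le\kappa$, we have $f\in\mathcal F$. Let all losses in $S$ be zero, and replace one by $f$ to obtain $S'$. Consider the statistic
$$H=\frac1{\sqrt m}\sum_{l=1}^m\big(h(X_T^{(l)}/\sigma)-\mathbb Eh(Z)\big).$$

Under $S$, the rescaled blocks are independent copies of $Z$. For small $c$, Lemma 8(b) gives
$$\mathbb P\big(H\le-c_2/(4\sigma)\big)\le e^{-c_2^2/(32\sigma^2)}\le n^{-2}.$$

Under $S'$, with probability at least $1/(en)$, the loss $f$ is used in the last step and in no other. Given this event, the rescaled blocks are independent copies of $Z'=X-b\nabla\tilde h(X)+\xi$. The descent inequality for $\tilde h$ and (15) give
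$$\mathbb Eh(Z')\le\mathbb Eh(Z)-bc_2/2,\qquad\mathbb Eh(Z')^2\le\mathbb E(h(Z)+1)^2\le4.$$
So $H$ has conditional mean at most $-c_2/(2\sigma)$ and variance at most $4$. By Chebyshev's inequality, $H\le-c_2/(4\sigma)$ with conditional probability at least $1/2$. Lemma 12 applies. ∎

### 3.4 Proofs on Utility

**Proof of Theorem 7.** Let $\mathcal R_S$ be the empirical risk. Convexity gives
$$\mathbb E\|w_{t+1}-w^*\|^2\le\mathbb E\|w_t-w^*\|^2-2\eta\,\mathbb E[\mathcal R_S(w_t)-\mathcal R_S(w^*)]+\eta^2(1+d\sigma^2).$$
We sum this over $t=0,\dots,T$, with one additional virtual step.

By (5), coupled outputs on neighboring datasets have expected distance at most $\eta(2T/n+\chi\sqrt T)$. For $1$-Lipschitz losses, such a uniform bound also bounds $\mathbb E[\mathcal R(\bar w)-\mathcal R_S(\bar w)]$ [12]. Therefore
$$\mathbb E\mathcal R(\bar w)-\mathcal R(w^*)\le\frac1{2\eta T}+\frac\eta2(1+d\sigma^2)+\eta\Big(\frac{2T}n+\chi\sqrt T\Big).$$

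In (a), $\chi\sqrt T\le1$ and $\sigma^2=\tilde O(n^{-\theta(\alpha)})$, which gives the stated bound.

In (b), $\eta\le\sqrt n/T$, so $\kappa=\eta^\alpha\le T/n^2=\nu$. Thus $\sigma^2=\tilde O(\nu)$ and $\chi\sqrt T\le T/n$. The right-hand side is $\tilde O\big(\mathcal E+(n^{-1}+dn^{-2})/\mathcal E\big)=\tilde O(\mathcal E)$.

In both cases $\sigma\le1$ for large $n$, so Theorem 3 gives privacy. ∎

## 4 Conclusion

We determined, up to logarithmic factors, how much noise the average of $n$ steps of unconstrained noisy SGD needs on convex Lipschitz losses with Hölder gradients. At the standard step size, every positive Hölder exponent gives a polynomial saving over composition. In high dimension the last iterate gives no such saving. For longer runs, the nominal noise level is sufficient exactly when $\kappa=\tilde O(\nu)$.

Our bounds do not match in every regime. When $\kappa\gg\nu$ and either $T\gg n$ or $\epsilon\ll1$, Theorems 3 and 4 can differ by a polynomial factor. We conjecture that the bound in Theorem 4 is the correct one.

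## References

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar and L. Zhang. Deep learning with differential privacy. *CCS*, 2016.

[2] J. M. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*, 2022.

[3] M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496, 2024.

[4] R. Bassily, V. Feldman, C. Guzmán and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

[5] R. Bassily, V. Feldman, K. Talwar and A. Thakurta. Private stochastic convex optimization with optimal rates. *NeurIPS*, 2019.

[6] M. Bravo, J. P. Flores-Mella and C. Guzmán. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134, 2025.

[7] E. Chien and P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. arXiv:2410.01068, 2024.

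[8] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor. Our data, ourselves: Privacy via distributed noise generation. *EUROCRYPT*, 2006.

[9] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

[10] V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. *STOC*, 2020.

[11] V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

[12] M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

[13] Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.

[14] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4(1), 2003.

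[15] J. Mineka. A criterion for tail events for sums of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 25, 1973.

[16] I. Mironov. Rényi differential privacy. *CSF*, 2017.

[17] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

[18] T. Steinke, M. Nasr, A. Ganesh et al. The last iterate advantage: Empirical auditing and principled heuristic analysis of differentially private SGD. arXiv:2410.06186, 2024.

[19] P. Wang, Y. Lei, Y. Ying and H. Zhang. Differentially private SGD with non-smooth losses. arXiv:2101.08925, 2021.

## Appendix: Proof of Lemma 9

Let $p_b$ be the density of $A_b$, and put $m_b(x)=\min\{p_b(x),p_b(x+u)\}$. This function has integral at least $1/2$, and
$$\tfrac12m_b(x)+\tfrac12m_b(x-u)\le p_b(x).$$
We can therefore generate the $A_b$ independently so that each, with probability at least $1/2$, has the form $A_b'+\beta_bu$. Here $\beta_b\in\{0,1\}$ is a fair coin independent of $A_b'$.

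Put $\lambda=\log(4/\delta)$. Since $j\ge1$, we have $J\ge\lambda/c^2$. By Hoeffding's inequality, the number $M$ of coins is at least $J/4$ with probability at least $1-e^{-J/8}\ge1-\delta/2$. Condition on everything except the coin values, and suppose $M\ge J/4$. The sum is then a constant plus $Bu$, where $B\sim\mathrm{Bin}(M,1/2)$.

With probability at least $1-\delta/2$, we have $|B-M/2|\le\sqrt{M\lambda}$. For $|i-M/2|\le M/4$,
$$\Big|\log\frac{\mathbb P(B=i+1)}{\mathbb P(B=i)}\Big|=\Big|\log\frac{M-i}{i+1}\Big|\le\frac{8(|i-M/2|+1)}M.$$
For small $c$, we have $j\le\sqrt M$ and $\sqrt{M\lambda}+j\le M/4$. Hence, whenever $|i-M/2|\le\sqrt{M\lambda}$,
$$\Big|\log\frac{\mathbb P(B=i\pm j)}{\mathbb P(B=i)}\Big|\le24j\sqrt{\lambda/M}\le\epsilon.$$
It follows that $B\approx_{\epsilon,\delta/2}B+j$, and Lemma 1(a) gives the claim. ∎
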